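# Linear Convergence of Symmetrized Sinkhorn: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetrized Sinkhorn updates both Schrödinger potentials at once and then restores unit mass. The main theorem of *Symmetrized Schrödinger Bridge Matching* asserts that, for a bounded cost $c$, the potentials converge in every $L^p$ and the dual gap satisfies $\Delta_\ell\le(1-e^{-22\|c\|_\infty})^\ell\Delta_0$. We show that this inequality is false as printed, already for a quadratic cost on two points. We then give a short proof of a corrected theorem: the potentials converge uniformly, and $\Delta_\ell\le\frac12e^{3\omega}(1-e^{-\omega})^{2\ell}\Delta_0$, where $\omega=\sup c-\inf c$. This improves the claimed rate. It implies the printed inequality for $\ell\ge3\omega e^\omega$, and for every $\ell$ when $\omega\le1/2$. Both the prefactor and the waiting time must be exponential in $\omega$. The proof follows a single quantity, the oscillation of the error, and needs no uniform a priori bound on the iterates.

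## 1 Introduction

The static Schrödinger bridge is the solution of an entropy-regularized transport problem. It is usually computed by the Sinkhorn algorithm, which fits the two marginals in turn (Sinkhorn, 1967). The paper *Symmetrized Schrödinger Bridge Matching* (Anonymous; SSBM below) instead fits them simultaneously and rescales the result. Its main theorem, Proposition 3.1 there, makes two assertions for a bounded cost $c$, into which we absorb the regularization parameter.

- **(S1)** The potentials $(\varphi_\ell,\psi_\ell)$ converge in $L^p(\mu)\times L^p(\nu)$ for every $p\in[1,\infty]$.
- **(S2)** For every $\ell$, the dual gap satisfies $\Delta_\ell\le k^\ell\Delta_0$, where $k=1-e^{-22\|c\|_\infty}$.

The argument in SSBM treats the scheme as an ascent method. However, two simultaneous corrections can overshoot and lower the dual objective. **Assertion (S2) is false, so the theorem cannot be proved exactly as printed.** This paper establishes what is true in its place.

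First, we prove (S1) in full, together with a gap bound that has a better rate and an explicit prefactor. Second, we give a counterexample to (S2) which shows that such a prefactor cannot be avoided. Third, we show that (S2) holds at every iteration if the objective is evaluated at one new and one old potential.

**Table 1:** Status of the two assertions, with $\omega=\sup c-\inf c\le2\|c\|_\infty$.

| Statement | Status | Proposition |
|---|---|---|
| (S1) | true, with a geometric rate | 3.1 |
| (S2) when $\omega\le1/2$ or $\ell\ge3\omega e^\omega$ | true | 3.1 |
| (S2) in general | can fail at every odd $\ell\le e^{\omega/2}$ | 3.2 |
| (S2) for staggered pairs | true, with $4$ in place of $22$ | 3.3 |

## 2 The Dual Problem and Symmetrized Sinkhorn

**Dual problem.** Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be probability spaces, and let $c$ be a bounded measurable function on $\mathcal X\times\mathcal Y$. An essentially bounded cost reduces to this case after a change on a null set. Write $\mu(f)=\int f\,d\mu$, $(f\oplus g)(x,y)=f(x)+g(y)$ and $\operatorname{osc}f=\sup f-\inf f$. Set

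$$\omega=\operatorname{osc}c,\qquad \delta=e^{-\omega},\qquad \theta=1-\delta .$$

The dual objective on $L^1(\mu)\times L^1(\nu)$ is

$$F(\varphi,\psi)=\mu(\varphi)+\nu(\psi)-\iint e^{\varphi\oplus\psi-c}\,d(\mu\otimes\nu)+1,\qquad F_*=\sup F .$$

**Sinkhorn maps.** Define

$$T\psi(x)=-\log\int e^{\psi-c(x,\cdot)}\,d\nu,\qquad S\varphi(y)=-\log\int e^{\varphi-c(\cdot,y)}\,d\mu .$$

The measure $e^{T\psi\oplus\psi-c}(\mu\otimes\nu)$ has first marginal $\mu$. Maximizing pointwise in $x$ shows that $T\psi$ maximizes $F(\cdot,\psi)$. The symmetric statements hold for $S$.

**Symmetrized iteration.** Start from any pair with $F(\varphi_0,\psi_0)$ finite, for example $(0,0)$. The scheme of SSBM is

$$\varphi_{\ell+1}=T\psi_\ell-\tfrac12\log\kappa_{\ell+1},\qquad \psi_{\ell+1}=S\varphi_\ell-\tfrac12\log\kappa_{\ell+1},\tag{1}$$

where $\kappa_{\ell+1}=\iint e^{T\psi_\ell\oplus S\varphi_\ell-c}\,d(\mu\otimes\nu)$. Put

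$$\pi_\ell=e^{\varphi_\ell\oplus\psi_\ell-c}(\mu\otimes\nu),\qquad \Delta_\ell=F_*-F(\varphi_\ell,\psi_\ell).$$

For $\ell\ge1$, each potential is a bounded function and $\pi_\ell$ is a probability measure.

## 3 Theoretical Analysis

The corrected theorem reads as follows. All proofs are in Appendix A.

**Proposition 3.1 (Linear convergence).** *There is a bounded maximizer $(\varphi_\infty,\psi_\infty)$ of $F$ such that, for every $\ell\ge1$,*

$$\max\{\|\varphi_\ell-\varphi_\infty\|_\infty,\ \|\psi_\ell-\psi_\infty\|_\infty\}\le2e^{3\omega/2}\,\theta^\ell\sqrt{\Delta_0},\tag{2}$$

$$\Delta_\ell\le\tfrac12e^{3\omega}\,\theta^{2\ell}\,\Delta_0.\tag{3}$$

*In particular, (S1) holds. If $\omega\le1/2$ or $\ell\ge3\omega e^\omega$, then $\Delta_\ell\le\theta^\ell\Delta_0\le k^\ell\Delta_0$.*

The proof follows $d_\ell=\operatorname{osc}\log(d\pi_\ell/d\pi_*)$, where $\pi_*$ is the optimal coupling. Oscillation ignores additive constants, so $\kappa_\ell$ never has to be estimated. The bound (3) results from three inequalities, each proved in a few lines:

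$$d_{\ell+1}\le\theta d_\ell,\qquad d_1^2\le4e^{3\omega}\theta^2\Delta_0,\qquad \Delta_\ell\le d_\ell^2/8 .$$

A nested-interval argument then gives (2). The next result shows that some restriction on (S2) is necessary.

**Proposition 3.2 (Failure of the printed bound).** *Let $n\ge100$, $\mathcal X=\mathcal Y=\{0,1\}$, $\mu=\nu=(\frac1{n+1},\frac n{n+1})$ and $c(x,y)=\omega|x-y|^2$ with $\omega=2\log n$. Start from $\varphi_0=\psi_0=0$. Then*

$$\Delta_0\le(2+\omega)e^{-\omega/2},\qquad\text{whereas}\qquad \Delta_\ell>\Delta_0+\tfrac1{10}\quad\text{for every odd }\ell\le e^{\omega/2}.$$

Thus no choice of $k\le1$ rescues (S2). A valid prefactor must be at least of order $e^{\omega/2}/\omega$, and a valid waiting time at least of order $e^{\omega/2}$. We do not claim that the exponents in Proposition 3.1 are optimal.

The example also locates an error in SSBM. Equation (31) there states that $F(\varphi_{\ell+1},\psi_{\ell+1})$ is at least the average of $F(T\psi_\ell,\psi_\ell)$ and $F(\varphi_\ell,S\varphi_\ell)$. Both of these values are at least $F(\varphi_\ell,\psi_\ell)$, so that equation would force $\Delta_1\le\Delta_0$. The two staggered values themselves do satisfy the intended estimate.

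**Proposition 3.3 (Staggered pairs).** *For every $\ell\ge1$,*

$$F_*-\min\{F(T\psi_\ell,\psi_\ell),\ F(\varphi_\ell,S\varphi_\ell)\}\le(1-e^{-2\omega})^\ell\Delta_0 .$$

The iteration (1) already computes both pairs. This complement is not used in the proof of Proposition 3.1.

## 4 Related Works

Linear convergence of alternating Sinkhorn follows from the contraction theorem of Birkhoff (1957). Franklin & Lorenz (1989) showed this for matrices, and Chen et al. (2016) treated continuous spaces. This is the closest earlier approach, since oscillation is Hilbert's projective metric in logarithmic coordinates. Lemma A.1 is a known elementary substitute for Birkhoff's theorem, obtained by differentiating the Sinkhorn map and applying Doeblin's minorization argument; see Vialard (2019), and Peyré (2025, §9.4) for the sharp version. It is also known that Hilbert's metric controls divergences (Cohen & Fausti, 2023). Applied to (1), projective contraction gives convergence modulo constants in terms of an initial oscillation. We add the comparison with the initial dual gap and the convergence of the constants.

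Carlier (2022) proved linear convergence of alternating Sinkhorn through uniform bounds and strong concavity. SSBM adapts that method in four lemmas, and we know of no other argument offered for its theorem. Akyildiz et al. (2025) obtain entropy decay for alternating Sinkhorn from Dobrushin coefficients. Symmetric variants appear in Knight et al. (2014) and Kurras (2015). Brauer et al. (2017) report that simultaneous updates without rescaling did not converge in their experiments.

Two further ideas are borrowed. The change of measure in Step 2 of Appendix A.1 is the perturbation device of Holley & Stroock (1987). Inequality (9), used only for Proposition 3.3, is a variant of the reverse hypercontractive inequality of Mossel et al. (2013). Both are proved here in the form needed.

## 5 Conclusion

Symmetrized Sinkhorn converges linearly for every bounded cost because it contracts the oscillation of the error. Its dual gap can nevertheless exceed the initial gap at exponentially many iterations. The bound printed in SSBM therefore requires a change, and we have proved versions with a prefactor, with a waiting time, and with staggered evaluation. The eventual monotonicity claim of that paper and its dynamic algorithm are outside our scope.

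## References

O. D. Akyildiz, P. Del Moral, and J. Míguez. On the contraction properties of Sinkhorn semigroups. arXiv:2503.09887, 2025.

Anonymous. Symmetrized Schrödinger bridge matching. Manuscript under double-blind review.

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

C. Brauer, C. Clason, D. Lorenz, and B. Wirth. A Sinkhorn–Newton method for entropic optimal transport. arXiv:1710.06635, 2017.

G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM Journal on Optimization*, 32:786–794, 2022.

Y. Chen, T. Georgiou, and M. Pavon. Entropic and displacement interpolation: a computational approach using the Hilbert metric. *SIAM Journal on Applied Mathematics*, 76:2375–2396, 2016.

S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

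J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra and its Applications*, 114/115:717–735, 1989.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

P. A. Knight, D. Ruiz, and B. Uçar. A symmetry preserving algorithm for matrix scaling. *SIAM Journal on Matrix Analysis and Applications*, 35:931–955, 2014.

S. Kurras. Symmetric iterative proportional fitting. In *AISTATS*, PMLR 38:526–534, 2015.

E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23:1062–1097, 2013.

G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.

R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74:402–405, 1967.

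A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

F.-X. Vialard. An elementary introduction to entropic regularization and proximal methods for numerical optimal transport. Lecture notes, 2019.

## Appendix A: Proofs

For probability measures $P$ and $Q$, write $H(P|Q)=P(\log\frac{dP}{dQ})$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Besides Banach's fixed point theorem, we use two textbook inequalities.

- **Hoeffding's lemma** (Hoeffding, 1963): $\log P(e^h)-P(h)\le(\operatorname{osc}h)^2/8$ for bounded $h$.
- **Pinsker's inequality** (Tsybakov, 2009, Lemma 2.5): $H(P|Q)\ge2\|P-Q\|^2$.

The notation $Q\propto e^{-u}P$ means that $Q$ is the probability measure $e^{-u}P/P(e^{-u})$. For bounded $u$, we have $e^{-u}\ge e^{-\sup u}$ and $P(e^{-u})\le e^{-\inf u}$, so

$$Q\propto e^{-u}P\quad\Longrightarrow\quad Q\ge e^{-\operatorname{osc}u}P.\tag{4}$$

### A.1 Proposition 3.1

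**Lemma A.1.** *For bounded $\psi$ and $g$, the function $T\psi-T(\psi+g)$ takes values in $[\inf g,\sup g]$ and has oscillation at most $\theta\operatorname{osc}g$. The same holds for $S$.*

*Proof.* Let $Q_t\propto e^{\psi+tg}\nu$ and $P_{t,x}\propto e^{-c(x,\cdot)}Q_t$. Differentiating $T(\psi+tg)(x)$ in $t$ gives

$$T\psi(x)-T(\psi+g)(x)=\int_0^1P_{t,x}(g)\,dt,$$

which proves the first claim. By (4), $P_{t,x}-\delta Q_t$ is a nonnegative measure of mass $\theta$. Hence $P_{t,x}(g)$ lies in $\delta Q_t(g)+\theta[\inf g,\sup g]$. This interval has length $\theta\operatorname{osc}g$ and does not depend on $x$, which proves the second claim. $\square$

**The optimum.** SSBM assumes that an optimum exists, but this also follows from the lemma. The map $TS$ is a contraction on the Banach space of bounded measurable functions modulo constants, normed by $\operatorname{osc}$. So there are bounded $\varphi_*$ and $\psi_*=S\varphi_*$ such that $T\psi_*-\varphi_*$ is constant. The constant is zero, because both $(\varphi_*,S\varphi_*)$ and $(T\psi_*,\psi_*)$ define measures of mass one. Thus $\pi_*=e^{\varphi_*\oplus\psi_*-c}(\mu\otimes\nu)$ has marginals $\mu$ and $\nu$. Consequently,

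$$F(\varphi_*,\psi_*)-F(\varphi,\psi)=\pi_*(e^h-1-h)\ge0,\qquad h=(\varphi-\varphi_*)\oplus(\psi-\psi_*),\tag{5}$$

and $(\varphi_*,\psi_*)$ is a maximizer.

*Proof of Proposition 3.1.* Put

$$f_\ell=\varphi_\ell-\varphi_*,\qquad g_\ell=\psi_\ell-\psi_*,\qquad h_\ell=f_\ell\oplus g_\ell,\qquad d_\ell=\operatorname{osc}h_\ell=\operatorname{osc}f_\ell+\operatorname{osc}g_\ell .$$

**Step 1: the oscillation contracts and controls the gap.** Let $\ell\ge1$. Up to constants, $f_{\ell+1}$ is $T\psi_\ell-T\psi_*$ and $g_{\ell+1}$ is $S\varphi_\ell-S\varphi_*$. Also $\pi_*(e^{h_\ell})=1$. Lemma A.1, identity (5) and Hoeffding's lemma therefore give

$$d_{\ell+1}\le\theta d_\ell,\qquad \Delta_\ell=-\pi_*(h_\ell)\le d_\ell^2/8.\tag{6}$$

**Step 2: the initial gap controls $d_1$.** For $i\in\{0,*\}$, let $\alpha_i\propto e^{\varphi_i}\mu$ and $\beta_i\propto e^{\psi_i}\nu$. Put $\sigma=\|\alpha_*-\alpha_0\|$, $\tau=\|\beta_*-\beta_0\|$ and $P=\alpha_*\otimes\beta_*$. Since $\pi_*\propto e^{-c}P$, we have $\pi_*\ge\delta P$ by (4). The integrand in (5) is nonnegative, so

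$$\begin{aligned}\Delta_0/\delta&\ge P(e^{h_0})-1-P(h_0)\ge\log P(e^{h_0})-P(h_0)\\&=H(\alpha_*|\alpha_0)+H(\beta_*|\beta_0)\ge2\sigma^2+2\tau^2\ge(\sigma+\tau)^2 .\end{aligned}$$

Up to a constant, $f_1(x)$ equals $\log\beta_*(K_x)-\log\beta_0(K_x)$, where $K_x=e^{\inf c-c(x,\cdot)}$ takes values in $[\delta,1]$. The two integrals differ by at most $\theta\tau$, and $\log$ is $\delta^{-1}$-Lipschitz on $[\delta,1]$. Hence $\operatorname{osc}f_1\le2\theta\tau/\delta$, and likewise $\operatorname{osc}g_1\le2\theta\sigma/\delta$. Combining these bounds with (6), we obtain

$$d_\ell\le\theta^{\ell-1}d_1\le2\delta^{-3/2}\theta^\ell\sqrt{\Delta_0}.\tag{7}$$

Now (6) and (7) prove (3).

**Step 3: the potentials converge.** The normalizing constant in (1) cancels in the difference

$$f_{\ell+1}(x)-g_{\ell+1}(y)=(S\varphi_*-S\varphi_\ell)(y)-(T\psi_*-T\psi_\ell)(x).$$

For $\ell\ge1$, Lemma A.1 places the right side in $I_\ell=[\inf f_\ell-\sup g_\ell,\ \sup f_\ell-\inf g_\ell]$. Thus $I_{\ell+1}\subseteq I_\ell$, and these compact intervals have a common point $2a$. For all $x$ and $y$,

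$$|f_\ell(x)-g_\ell(y)-2a|\le d_\ell,\qquad |f_\ell(x)+g_\ell(y)|\le d_\ell .$$

The first bound holds because $I_\ell$ has length $d_\ell$. The second holds because $\pi_*(e^{h_\ell})=1$ forces $\inf h_\ell\le0\le\sup h_\ell$. Adding and subtracting gives $\|f_\ell-a\|_\infty\le d_\ell$ and $\|g_\ell+a\|_\infty\le d_\ell$. By (7), this proves (2) for the maximizer $(\varphi_\infty,\psi_\infty)=(\varphi_*+a,\psi_*-a)$. Uniform convergence implies (S1).

For the last assertion, note that $\theta\le k$, so by (3) it suffices to check that $\frac12e^{3\omega}\theta^\ell\le1$. If $\ell\ge3\omega e^\omega$, this follows from $\theta^\ell\le\exp(-\ell e^{-\omega})$. If $\omega\le1/2$, it follows from $\frac12e^{3/2}(1-e^{-1/2})<0.89$. $\square$

### A.2 Proposition 3.2

*Proof.* Put $q=1/n$ and $m=1/(n+1)$. By symmetry, $\varphi_\ell=\psi_\ell$. In the variable $s_\ell=q\,e^{\varphi_\ell(0)-\varphi_\ell(1)}$, the iteration (1) reads

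$$s_0=q,\qquad s_{\ell+1}=q\,\frac{1+q^2s_\ell}{s_\ell+q^2}.$$

It follows that $1/s_1\le1+q$ and

$$\frac1{s_{\ell+2}}\le\frac{s_{\ell+1}}q+q\le\frac1{s_\ell}+q^2+q .$$

So $1/s_\ell\le1+\ell q\le2$ for every odd $\ell\le n$.

For $\ell\ge1$, the measure $\pi_\ell$ has mass one. With $N_\ell=1+2q^2s_\ell+s_\ell^2$, its diagonal entries are therefore

$$m^2e^{2\varphi_\ell(0)}=s_\ell^2/N_\ell,\qquad (1-m)^2e^{2\varphi_\ell(1)}=1/N_\ell .$$

Let $b=-m\log m-(1-m)\log(1-m)$ and $J(s)=2m\log s-\log(1+s^2)$. Then

$$F(\varphi_\ell,\psi_\ell)=2\mu(\varphi_\ell)=2b+2m\log s_\ell-\log N_\ell\le2b+J(s_\ell).\tag{8}$$

We have $b\le m(1-\log m)\le(1+\log n)/n<0.057$. The function $J$ decreases on $[\sqrt q,\infty)$, which contains $[1/2,\infty)$. For odd $\ell\le n$, this gives

$$F(\varphi_\ell,\psi_\ell)\le2b+J(1/2)<0.114-\log(5/4)<-0.1 .$$

On the other hand, $F(0,0)\ge0$ because $c\ge0$. Hence $\Delta_\ell>\Delta_0+0.1$.

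Finally, $J\le0$ everywhere. Letting $\ell\to\infty$ in (8) and using (3) gives $F_*\le2b$. Thus $\Delta_0\le2b\le(2+\omega)e^{-\omega/2}$. $\square$

**Remark A.2 (Conventions).** Our $F$ is the functional used in the appendix of SSBM. Its main text specifies the Gibbs measure $e^{-c}(\mu\otimes\nu)$ only up to a factor. Normalizing that measure in the example makes $F(0,0)=0$ and lowers every other value of $F$, so (S2) still fails.

The matrix algorithm in SSBM starts from unit scaling vectors rather than zero potentials. Run on the cost $c(x,y)-\log\mu(x)-\log\nu(y)$, it produces the same measures $\pi_\ell$ and $\pi_*$ as above. By (5) it has the same gaps, so (S2) fails for that initialization too.

### A.3 Proposition 3.3

Put $\eta=e^{-2\omega}$. If $\omega=0$, the claim follows from (3), so assume $\eta<1$.

**Lemma A.3.** *If $\psi$ and $e^\psi$ are $\nu$-integrable, then*

$$F_*-F(T\psi,ST\psi)\le(1-\eta)\big(F_*-F(T\psi,\psi)\big).$$

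*Proof.* We first show that, for $z>0$ and $M(z)=\eta+(1-\eta)z$,

$$\frac{z^\eta-1}\eta\le\log M(z)+\eta(z-1).\tag{9}$$

The right side minus the left vanishes at $z=1$, and its derivative is $(1-\eta)/M(z)+\eta-z^{\eta-1}$. For $z\ge1$, this derivative is at least $(1-\eta)/z+\eta-z^{\eta-1}\ge0$. For $z\le1$, it is at most $1/M(z)-z^{\eta-1}\le0$. In both cases the last step is the weighted AM–GM inequality. This proves (9).

Let $R_x\propto e^{\psi-c(x,\cdot)}\nu$ and $\rho=\int R_x\,\mu(dx)$. By (4), $R_x\ge\eta R_{x'}$ for all $x,x'$, and hence $R_x\ge\eta\rho$. So $R_x=\eta\rho+(1-\eta)R'_x$ for probability measures $R'_x$ with $\int R'_x\,\mu(dx)=\rho$.

Put $w=e^{\psi_*-\psi}$, shifting $\varphi_*$ and $\psi_*$ by opposite constants so that $\rho(w)=1$. Then

$$e^{T\psi(x)-\varphi_*(x)}=R_x(w)=R'_x(M(w)).$$

Jensen's inequality and (9) give

$$\mu(T\psi-\varphi_*)\ge\rho(\log M(w))\ge\frac{\rho(w^\eta)-1}\eta .$$

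Since $ST\psi$ maximizes $F(T\psi,\cdot)$, comparison with $\psi+\eta\log w$ yields

$$\begin{aligned}F(T\psi,ST\psi)-F(T\psi,\psi)&\ge\eta\,\nu(\psi_*-\psi)-\big(\rho(w^\eta)-1\big)\\&\ge\eta\big(\nu(\psi_*-\psi)+\mu(\varphi_*-T\psi)\big)\\&=\eta\big(F_*-F(T\psi,\psi)\big).\qquad\square\end{aligned}$$

*Proof of Proposition 3.3.* Let $A_\ell=F_*-F(T\psi_\ell,\psi_\ell)$ and $B_\ell=F_*-F(\varphi_\ell,S\varphi_\ell)$. Neither changes when a constant is added to $\varphi_\ell$ or $\psi_\ell$. Lemma A.3 therefore gives $B_{\ell+1}\le(1-\eta)A_\ell$, and by symmetry $A_{\ell+1}\le(1-\eta)B_\ell$. Since $A_0,B_0\le\Delta_0$, the claim follows by induction. $\square$
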